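\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{setspace,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\none}{\varnothing}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\setstretch{1.1}

\title{The Limits of a Complete Archive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the renewal market of Lukyanov and Pototskiy, complete access to a rival forecaster's archive yields better forecasts and higher surplus than any incomplete access. We determine how much of this conclusion survives when the prior over perspectives is not normal. For a suitable prior and degree of differentiation, every record after the first lowers expected forecasting benefit and total surplus, although both sources sell after every history. If consumers also see a noisy public profile, complete access can be worse than every incomplete archive, including a closed one. The loss is nevertheless bounded. Compare complete access with any committed rule that discloses a summary of the evidence about the rival, and measure gains from disclosing nothing. If both sources always sell in these three cases, then for every prior complete access secures at least $1/2$ of the forecasting gain and $21/25$ of the surplus gain. Neither constant can be improved. If one source may take the whole market, the forecasting guarantee falls to zero, while at least $5/13$ of the surplus gain remains. The results assume independent and identically distributed perspectives, distinct historical dates and a covered uniform Hotelling market, and they exclude the cost of providing access.
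\end{abstract}

\section{Introduction}

A subscriber who leafs through a forecaster's old reports learns two things. She learns how to correct for his outlook, and she learns how much correcting he needs. One report may be enough to show that he works with a conventional model, whose output she already knows how to read. It may instead show that he has a method of his own, which will take many more reports to understand. Two forecasters with equally long records can therefore be unequally useful to her. We ask what this does to the case for opening a rival's archive in full.

\citet{LP2026a} make that case in a model of subscription renewal. Consumers hold $n$ reports from a familiar source and may inspect $m\leq n$ reports from its rival before the two set prices. A partial opening can do harm, because it moves customers to a source that they still understand less well. A complete opening cannot: their Proposition~6 shows that it raises forecasting benefit, consumer surplus and total surplus above their levels at every $m<n$. The argument uses the fact that, with a normal prior, the value of the next report depends on the number of records and not on what they say. Equal access then makes the two sources equally valuable. We keep the reporting rule, the noise and the price game, and allow an arbitrary prior over perspectives.

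We obtain two main results. First, the ranking can be reversed. We construct markets in which every record after the first strictly lowers expected forecasting benefit and expected total surplus. When consumers have a public profile of each source, of any positive precision, the first record can be harmful too, so that complete access is the worst of all access levels. In the same markets, a given improvement in outcome feedback lowers both measures at every access level. Both sources sell after every history, and the familiar source's expected share can be as close to one half as we wish.

Second, there are exact limits to this failure. We compare complete access with any rule, fixed in advance, that releases a summary of the evidence about the rival, and we measure gains from releasing nothing. Suppose both sources always sell in the three cases being compared. Then, whatever the prior, complete access secures the entire gain in consumer surplus, at least $21/25$ of the gain in total surplus, and at least $1/2$ of the gain in forecasting benefit. The last two constants cannot be raised, even if the alternative is simply to release the first record. If one source may capture the whole market, no positive fraction of the forecasting gain is assured, but at least $5/13$ of the surplus gain is.

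Both results come from one decomposition. Evidence raises the expected value of the rival's next report, and it changes the dispersion of that value across histories. Dispersion is useful because consumers can follow whichever source proves easier to read. Early evidence can create dispersion by identifying a difficult source. Later evidence removes some of it by making that source a little less difficult, and this can cost more than the improvement is worth. The two effects are linked, however: dispersion can fall only if the expected value rises. That link gives the constants. Throughout, perspectives are independent draws from a common prior, the two archives concern different dates, tastes are uniform and access is costless.

Our closest predecessor is \citet{LP2026a}, from whom we take the market and its equilibrium formulas. Their results are stated for normal priors, and nothing here contradicts them. \citet{LP2026b} let the rival choose how many costly records to show. In their benchmark, better outcome data can harm consumers by inducing it to shorten the trial. In our examples the number of records stays fixed as feedback improves. The learning technology is due to \citet{SethiYildiz2016} and is also used by \citet{LO2026}. The benchmark models in all these papers have normal priors, so the dispersion on which our results turn is zero.

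The two forces in our decomposition are familiar separately. \citet{LahiriOno1988} and \citet{WangZhao2007} show that strengthening a small competitor can reduce welfare, and \citet{AndersonRenault2009} find a related loss when a small firm discloses match information. \citet{BergemannValimaki1997} study a duopoly in which sellers benefit from public learning that spreads out their perceived qualities. \citet{Kuwahara2026} gives conditions on demand under which more public information always raises consumer or total surplus. News about a fixed quality makes expected quality a martingale, so a convex objective favors full disclosure \citep{KamenicaGentzkow2011}. Records also improve the product, so that its value is a submartingale. Our contribution is to show that this overturns the optimality of complete access in the archive model, and to find the exact worst case for interior markets.

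Section~\ref{sec:learning} describes learning under a general prior, and Section~\ref{sec:market} derives the decomposition. Section~\ref{sec:reversal} constructs the reversal. Section~\ref{sec:bounds} gives the guarantees and the examples that limit them, and Section~\ref{sec:limits} discusses their scope. Appendix~\ref{app:proofs} contains the proofs.

\section{Reports and source learning}\label{sec:learning}

\subsection{Environment}

There is a familiar source $F$ and a rival $U$. At date $t$, source $i$ reports
\[
y_{it}=\frac{\mu_i+\phi(\theta_t+\varepsilon_{it})}{1+\phi},
\qquad \theta_t\sim\N(0,1),\quad \varepsilon_{it}\sim\N(0,\phi^{-1}),
\]
where $\mu_i$ is its perspective and $\phi>0$ is the common, known expertise. Perspectives, states and all errors are mutually independent. Write
\[
q=\phi(1+\phi),\qquad \bar b=\frac{\phi}{1+\phi},\qquad \xi_i=\frac{\mu_i}{\sqrt q}.
\]
The scaled perspectives $\xi_F$ and $\xi_U$ have a common prior $\pi$, which may be any probability distribution on the real line.

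A \emph{record} consists of a past report and a signal of that date's state with normal noise of precision $\delta\in[0,\infty)$. Subtract $\phi$ times the conditional mean of the state from $(1+\phi)y_{it}$ and divide by $\sqrt q$. The result is $\xi_i$ plus normal noise that is independent of the outcome signal and has precision
\[
\zeta=\frac{(1+\phi)(1+\delta)}{1+\delta+\phi}\geq1.
\]
This precision increases strictly with $\delta$ and does not depend on the prior. A \emph{public profile} is an observation of $\mu_i$ with independent normal noise of precision $\chi\geq0$; at $\chi=0$ there is none. A profile and $m$ records thus amount to a normal signal of $\xi_i$ with precision
\[
T_m=q\chi+m\zeta.
\]

A source's \emph{file} consists of its profile and $n\geq1$ records. All $2n$ records concern different dates. Consumers hold the file of $F$. At \emph{access level} $m\in\{0,\ldots,n\}$ they also see the profile and the first $m$ records of $U$.

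More generally, a \emph{disclosure rule} $P$ maps the rival's file into a public message, possibly using independent randomization. The rule is known and fixed in advance, and it does not use the file of $F$. Access levels are disclosure rules, as are coarse ratings and the release of records selected by their content. We write $P=n$ for complete access and $P=\none$ for the rule that discloses nothing about the rival.\footnote{When $\chi=0$, the rule $\none$ is the closed archive $m=0$. When $\chi>0$ they differ, since a closed archive still leaves the rival's profile on view.}

\subsection{The value of one report}

A consumer estimates a new state under quadratic loss. The value of a new report is the expected reduction in that loss, given the evidence available when she buys it. For a distribution $\pi'$, define the \emph{residual error}
\[
\ell(\pi')=\E\bigl[\Var(\xi\mid \xi+N)\bigr]\in[0,1],
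\]
where $\xi\sim\pi'$ and $N$ is an independent standard normal variable. Let $b_F$ be the value of the familiar report and $b_P$ the value of the rival's report under rule $P$.

\begin{lemma}\label{lem:value}
If the posterior over a source's scaled perspective is $\pi'$, its next report is worth $\bar b\,[1-\ell(\pi')]$. For every disclosure rule $P$, with message $M$, the value $b_F$ is independent of $(b_P,b_n)$ and has the same distribution as $b_n$. The value $b_\none$ is constant, and
\begin{equation}\label{eq:submartingale}
\E[b_n\mid M]\geq b_P,\qquad \E b_P\geq b_\none.
\end{equation}
\end{lemma}

A normal posterior with precision $R$ has residual error $1/(1+R)$, whatever its mean. Under a normal prior, values at each access level are therefore known in advance. Under other priors a particular record may reveal that the source is harder to read than was thought. Evidence helps on average, but complete access equates the two values only in distribution.

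\section{Renewal pricing}\label{sec:market}

A unit mass of consumers is spread uniformly over $[0,1]$, with $F$ at zero and $U$ at one. Each buys at most one report. She receives $\bar v$ plus its value, less its price and $\tau>0$ times her distance from the source. The sellers have marginal cost $c$, see the same evidence as consumers, and have no private information about perspectives. They set prices simultaneously, at or above cost, after the evidence is disclosed. We assume $\bar v>c+3\tau/2$, which ensures coverage.

Let $\Delta=b_F-b_P$ be the realized advantage of $F$, which may now be negative. If $|\Delta|<3\tau$, the covered equilibrium has markups $\tau\pm\Delta/3$, and $F$ serves the share $1/2+\Delta/(6\tau)$. Forecasting benefit $Q$ is the average value of the reports purchased. This measure, consumer surplus $CS$ and total surplus $W$ all take the form
\begin{equation}\label{eq:outcomes}
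J=C_J+\frac{b_F+b_P}{2}+k_J\frac{\Delta^2}{6\tau},
\qquad k_{CS}=\frac16,\quad k_W=\frac56,\quad k_Q=1,
\end{equation}
where $C_Q=0$, $C_{CS}=\bar v-c-5\tau/4$ and $C_W=\bar v-c-\tau/4$. These formulas are in \citet[Proposition~2 and Section~5.2]{LP2026a} for $\Delta\geq0$, and the other case follows by exchanging the labels. We write $k$ for $k_J$ when the measure is clear.

Call a rule \emph{interior} if $|\Delta|<3\tau$ with probability one. Let $J_P$ be the expectation of $J$ under $P$, taken before any evidence is realized, and define
\[
e_P=\frac{\E b_n-\E b_P}{3\tau},\qquad
\sigma_P^2=\frac{\Var(b_P)}{(3\tau)^2},\qquad
f(e)=e(1-ke).
\]

\begin{lemma}\label{lem:decomposition}
If $P$ and complete access are interior, then $0\leq e_P<1$, the expected share of $F$ under $P$ is $(1+e_P)/2$, and
\begin{equation}\label{eq:decomposition}
J_n-J_P=\frac{3\tau}{2}\Bigl[f(e_P)+k\bigl(\sigma_n^2-\sigma_P^2\bigr)\Bigr],
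\qquad J\in\{CS,Q,W\}.
\end{equation}
\end{lemma}

The first term is the benefit of closing the average gap between the sources, and it is never negative. When access levels are compared under a normal prior it is the only term. The second is the change in dispersion. Complete access can lose to another rule only if that rule leaves the rival's value more dispersed.

\section{When further records do harm}\label{sec:reversal}

\subsection{Conventional and idiosyncratic sources}

Suppose a source is \emph{conventional} with probability $1-p$ and \emph{idiosyncratic} with probability $p\in(0,1)$, and let $I$ indicate the latter event. A conventional source draws $\xi$ from a distribution $\pi_0$ on a bounded interval $[-\alpha,\alpha]$. For parameters $A\geq1$ and $L\geq1$, the prior is
\begin{equation}\label{eq:prior}
\pi^L=(1-p)\pi_0+p\,\Gamma^L,
\qquad
\Gamma^L=
\begin{cases}
\N\bigl(L,(A-1)^{-1}\bigr),&A>1,\\
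\N(0,L^2),&A=1.
\end{cases}
\end{equation}
A large $L$ makes the two types easy to tell apart. A large $A$ means that each record removes only a small fraction of the uncertainty about an idiosyncratic source.

Let $H$ be a normal signal of $\xi$ with fixed precision $T\geq0$, where $T=0$ means no evidence. Write $\omega_L(H)$ for the posterior probability that $I=1$. Write $\ell_L(H)$ and $\ell_0(H)$ for the residual errors of the posteriors obtained from $\pi^L$ and from $\pi_0$.

\begin{lemma}\label{lem:types}
Fix $\pi_0$, $p$, $A$ and $T$. As $L\to\infty$,
\begin{equation}\label{eq:uniform}
\sup_H\left|\ell_L(H)-\bigl(1-\omega_L(H)\bigr)\ell_0(H)-\frac{\omega_L(H)}{A+T}\right|\longrightarrow0.
\end{equation}
If $T>0$, then also $\E|\omega_L(H)-I|\to0$.
\end{lemma}

In the limit, the first piece of evidence identifies the type and the rest teaches consumers about the perspective within that type. The approximation is uniform over histories, including the unlikely ones that leave the type in doubt. This allows us to keep both sources active after every history.

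\subsection{Reversing the ranking of archives}

\begin{proposition}\label{prop:reversal}
Fix $\phi>0$, $n\geq1$, $\chi\geq0$, two feedback precisions $\delta<\delta'$, and $\eta>0$. There are a prior with a smooth positive density and a value of $\tau$ with the following properties. At both feedback precisions, every access level is interior and gives $F$ an expected share in $[1/2,1/2+\eta)$. For $J\in\{Q,W\}$:
\begin{enumerate}
\item If $\chi>0$, then $J_0>J_1>\cdots>J_n$ at both precisions.
\item If $\chi=0$, then $J_1>\cdots>J_n>J_0$ at both precisions.
\item For every $m\in\{0,\ldots,n\}$, $J_m$ is strictly lower at $\delta'$ than at $\delta$.
\end{enumerate}
\end{proposition}

Once types are known, further records matter little unless the rival is idiosyncratic. In the construction, the familiar source is then most likely conventional and holds nearly the whole market. Each record draws some of its customers toward a report that is still inferior. This is the loss from partial opening identified by \citet{LP2026a}, and it occurs at realized shares above their cutoffs of $3/4$ and $4/5$. The difference is that the archive runs out long before the gap closes. Expected shares give no warning, since the histories that favor $F$ are offset by those that favor $U$.

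Feedback works in the same way. It mainly helps consumers read an idiosyncratic source, which is usually the weaker seller. It can therefore be harmful even under complete access, when the two sources are symmetric before the evidence is seen.

The prior in Proposition~\ref{prop:reversal} has two separated peaks. A single peak is enough for complete access to be suboptimal.

\begin{corollary}\label{cor:unimodal}
Fix $\phi>0$, $\delta\geq0$ and $n\geq2$, and let $\chi=0$. There are a prior with a smooth, symmetric and unimodal density and a value of $\tau$ such that every access level is interior and $m=1$ uniquely maximizes $Q_m$. If $n\leq5$, they can be chosen so that $m=1$ also uniquely maximizes $W_m$.
\end{corollary}

Table~\ref{tab:example} illustrates the family used for Proposition~\ref{prop:reversal}. The first record raises all three measures. The next four continue to benefit consumers while lowering forecasting benefit and total surplus.

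\begin{table}[htbp]
\centering
\caption{Expected gains over a closed archive}\label{tab:example}
\small
\begin{tabular}{ccccc}
\toprule
$m$ & Expected share of $F$ & $CS_m-CS_0$ & $Q_m-Q_0$ & $W_m-W_0$\\
\midrule
0 & 0.520 & 0 & 0 & 0\\
1 & 0.515 & 0.0336 & 0.1540 & 0.1299\\
2 & 0.511 & 0.0400 & 0.1493 & 0.1274\\
3 & 0.507 & 0.0460 & 0.1457 & 0.1257\\
4 & 0.503 & 0.0516 & 0.1429 & 0.1246\\
5 & 0.500 & 0.0568 & 0.1408 & 0.1240\\
\bottomrule
\end{tabular}
\par\smallskip
\begin{minipage}{0.92\textwidth}
\footnotesize
Notes: Gains are in units of $3\tau/2$. Entries are limits as $L\to\infty$, computed from \eqref{eq:limit_m} and \eqref{eq:limit_none}. The distribution $\pi_0$ is a point mass at zero, $p=1/5$, $A=20$, $\phi=1$, $n=5$, $\chi=\delta=0$ and $\tau=1/120$.
\end{minipage}
\end{table}

\section{What complete access guarantees}\label{sec:bounds}

A regulator who knew the prior could sometimes improve on complete access. One who does not may still wish to require it, and needs to know how much could be lost. Let
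\[
G_P^J=J_P-J_\none
\]
be the expected gain from rule $P$ over disclosing nothing about the rival.

\subsection{Bounds for every prior}

\begin{proposition}\label{prop:guarantee}
Take any prior and any disclosure rule $P$. If $\none$, $P$ and complete access are interior, then $G_n^J\geq0$ for all three measures, and
\begin{equation}\label{eq:guarantees}
G_n^{CS}\geq G_P^{CS},\qquad
G_n^{W}\geq\frac{21}{25}\,G_P^{W},\qquad
G_n^{Q}\geq\frac12\,G_P^{Q}.
\end{equation}
If in addition the expected share of $F$ under $\none$ is at most $3/4$, then $G_n^Q\geq\frac34G_P^Q$.
\end{proposition}

By \eqref{eq:submartingale}, opening the rest of the file cannot lower the rival's conditional expected value after any message. It can compress the distribution of values only by lifting the low ones. A large loss of dispersion therefore requires a substantial rise in the mean, which is itself part of the gain from complete access. The guarantee weakens as the weight $k_J$ on dispersion rises. For consumer surplus that weight is small enough that complete access remains optimal among interior rules.

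\begin{proposition}\label{prop:sharp}
Fix $\phi>0$ and $\delta\geq0$, and let $\chi=0$. For every $\eta>0$ and each of the following statements, there are an archive length $n$, a prior and a value of $\tau$ for which every access level is interior and the statement holds:
\begin{enumerate}
\item $0<G_n^W<(21/25+\eta)\,G_1^W$.
\item $0<G_n^Q<(1/2+\eta)\,G_1^Q$.
\item $0<G_n^Q<(3/4+\eta)\,G_1^Q$, and the expected share of $F$ under a closed archive is below $3/4$.
\end{enumerate}
\end{proposition}

The constants in Proposition~\ref{prop:guarantee} are thus the best possible. No elaborate rule is needed to approach them: a single record can deliver almost twice the forecasting gain of the entire archive. In that example, a closed archive leaves the rival with very few customers. One record makes a conventional rival almost perfectly readable, and leaves an idiosyncratic rival with very few customers again. Consumers are then served almost exclusively by the better source. The remaining records bring the idiosyncratic rival close enough to win nearly half the market, although its report is usually still the worse one.

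\subsection{When one source can take the market}

If $|\Delta|\geq3\tau$, we use the equilibrium in which the less valuable source charges $c$ and the other serves everyone at the price $c+|\Delta|-\tau$. This defines $J_P$ and $G_P^J$ for all rules.

\begin{proposition}\label{prop:corners}
For every prior, every $\tau>0$ and every disclosure rule $P$,
\[
G_n^Q\geq0,\qquad G_n^W\geq\max\Bigl\{0,\frac{5}{13}\,G_P^W\Bigr\}.
\]
For every $\phi>0$, $\delta\geq0$ and $\eta>0$, there is a market with $\chi=0$ in which $0<G_n^Q<\eta\,G_1^Q$.
\end{proposition}

Disclosing the whole file is never worse for forecasting or total surplus than disclosing none of it. Its forecasting gain can nevertheless be a negligible fraction of what one record achieves. Total surplus is better protected, because a rival that becomes competitive also saves its customers mismatch costs.

\begin{remark}\label{rem:general}
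Proposition~\ref{prop:guarantee} and the inequalities in the first sentence of Proposition~\ref{prop:corners} use the learning model only through the boundedness of values and the distributional properties in Lemma~\ref{lem:value}. They hold for any learning technology with those properties, whether or not its noise is normal or its expertise known. Proposition~\ref{prop:sharp} shows that, in interior markets, the worst case over this larger class already arises with normal noise and known expertise.
\end{remark}

\section{Interpretation and limitations}\label{sec:limits}

The decomposition suggests what to look for before opening an archive further. Under an interior rule, the variance of the familiar source's share is $(\sigma_n^2+\sigma_P^2)/4$. If shares vary across histories at least as much under complete access as under a restricted rule, and both are interior, complete access is at least as good on all three measures. The case for restriction requires that a sample or a profile sort sources sharply, and that the full archive then narrow the differences between them.

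Our examples establish what cannot be ruled out, and we make no claim that they are typical. They use well-separated types, with $\tau$ chosen so that a difficult source is close to losing all its customers. We do not compute how large $L$ must be. The examples in Proposition~\ref{prop:sharp} also let the archive grow, so better constants may hold when its length is fixed. For total surplus without interiority we have not found the exact constant: Propositions~\ref{prop:sharp} and~\ref{prop:corners} place it between $5/13$ and $21/25$.

The proofs of the guarantees use independence between the two files. They do not cover overlapping dates, correlated perspectives, or rules that condition on the familiar source's records. The constants are derived for uniform tastes. As in the original model, histories are inherited, each consumer buys one report, and pricing is for a single period.

\section{Conclusion}

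Equal access to two archives makes two sources equally useful when the prior over perspectives is normal. Under other priors, records also reveal which source is easier to read, and a complete archive may leave one of them well behind. Further records and better feedback can then lower both forecasting benefit and total surplus.

A weaker case for complete access holds for every prior. When both sources remain active, it is best for consumers and secures at least $21/25$ of the surplus gain and half of the forecasting gain of any disclosure rule. Stronger guarantees require more information about the market.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:value}}

For the new report, put $N=\phi(\theta+\varepsilon)/\sqrt q$. This is standard normal and independent of the perspective and all past evidence. The report is equivalent to $Z=\xi+N$. Since $\Cov(\theta,N)^2=\phi^2/q=\bar b$, we can write $\theta=\bar b^{1/2}N+\theta'$, where $\theta'$ has variance $1-\bar b$ and is independent of $N$, $\xi$ and the past. The minimal expected loss is therefore $1-\bar b+\bar b\,\E\Var(N\mid Z)$. Because $\Var(N\mid Z)=\Var(\xi\mid Z)$, the report is worth $\bar b[1-\ell(\pi')]$.

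The two pairs consisting of a perspective and its file are independent and identically distributed, and $M$ uses only the rival's file and independent randomization. This gives the statements about $b_F$. Under $\none$ the posterior is the prior, so $b_\none$ is constant.

Let $H$ be the rival's file and $Z$ its new report. Given $H$, the message is independent of $(N,Z)$. The law of total variance then gives
\[
\E[\Var(N\mid H,Z)\mid M]=\E[\Var(N\mid H,M,Z)\mid M]\leq\E[\Var(N\mid M,Z)\mid M],
\]
which is the first inequality in \eqref{eq:submartingale}. The second follows from $\E\Var(N\mid M,Z)\leq\E\Var(N\mid Z)$. \qed

\subsection{Proof of Lemma~\ref{lem:decomposition}}

By Lemma~\ref{lem:value}, $\Delta/(3\tau)$ has mean $e_P\geq0$ and variance $\sigma_n^2+\sigma_P^2$. Interiority gives $e_P<1$ and the expected share. Taking expectations in \eqref{eq:outcomes},
\[
J_P=C_J+\E b_F+\frac{3\tau}{2}\Bigl[-e_P+k\bigl(e_P^2+\sigma_n^2+\sigma_P^2\bigr)\Bigr].
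\]
Subtract this from the same expression at $P=n$, where $e_n=0$. \qed

\subsection{Proof of Lemma~\ref{lem:types}}

We first bound the residual error of an arbitrary mixture. Let $\Pr(I=1)=\omega$, let $\xi$ have distribution $\pi_i'$ given $I=i$, and put $Z=\xi+N$. Write $w=\Pr(I=1\mid Z)$ and $g_i=\E[N\mid Z,I=i]$. By the law of total variance,
\begin{equation}\label{eq:mixture}
\ell\bigl((1-\omega)\pi_0'+\omega\pi_1'\bigr)-(1-\omega)\ell(\pi_0')-\omega\ell(\pi_1')
=\E\bigl[w(1-w)(g_0-g_1)^2\bigr]\geq0.
\end{equation}
This is the known concavity of the minimum mean-square error in the prior \citep{GuoEtAl2011}. Jensen's inequality, the Cauchy--Schwarz inequality and $\E N^4=3$ bound the expectation by
\[
2\E\bigl[w(1-w)(g_0^2+g_1^2)\bigr]\leq2\E\bigl[|I-w|N^2\bigr]\leq2\sqrt{3\,\E(I-w)^2}.
\]
Since $w$ minimizes mean-square error, $\E(I-w)^2$ is at most the error probability of any guess of $I$ based on $Z$.

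Apply this conditionally on $H$. The posterior obtained from $\Gamma^L$ is $\N(\nu(H),S_L^2)$, where $S_L^{-2}$ does not depend on $H$ and tends to $A-1+T$. Its residual error tends to $1/(A+T)$. To prove \eqref{eq:uniform}, it is thus enough to find guesses whose conditional error probabilities tend to zero uniformly in $H$. Fix $K>2\alpha$.

Suppose $T>0$, so that $S_L^2\leq1/T$ and $S_L^2$ is bounded away from zero. If $|\nu(H)|\geq K$, guess $I=1$ exactly when $|Z|>K/2$. An error requires $|N|>K/2-\alpha$ when $I=0$, and $|Z-\nu(H)|\geq K/2$ when $I=1$. By Chebyshev's inequality its probability is at most $(1+1/T)/(K/2-\alpha)^2$.

If $|\nu(H)|<K$, guess $I=0$, which errs with probability $\omega_L(H)$. Let $\gamma$ be the density of $\Gamma^L$ and $\gamma_H$ that of its posterior. By Bayes' rule, $\gamma_H(\xi)/\gamma(\xi)$ is the likelihood of $H$ at $\xi$ divided by its average under $\Gamma^L$, as in the density ratio of \citet{Dickey1971}. Hence
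\[
\frac{1-\omega_L(H)}{\omega_L(H)}=\frac{1-p}{p}\int\frac{\gamma_H(\xi)}{\gamma(\xi)}\,d\pi_0(\xi).
\]
On $[-\alpha,\alpha]$, the numerator is bounded below by a positive constant that is independent of $L$ and of these histories, while the denominator tends to zero uniformly. So $\omega_L(H)\to0$ uniformly over these histories. Letting $L\to\infty$ and then $K\to\infty$ proves \eqref{eq:uniform} for $T>0$.

If $T=0$, guess $I=1$ exactly when $|Z|>K/2$. The error probability is at most $(K/2-\alpha)^{-2}$ given $I=0$, and tends to zero with $L$ given $I=1$. The same two limits prove \eqref{eq:uniform}. Finally, for $T>0$, apply this last guess to $H$ in place of $Z$. It shows that $\E(I-\omega_L(H))^2\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:reversal}}\label{app:reversal}

We begin with facts used in all the constructions. Put $s=3\tau/\bar b$, and call $(\bar b-b)/(3\tau)=\ell/s$ the \emph{shortfall} of a report worth $b$. Shortfalls are nonnegative, so a rule is interior if both sources' shortfalls are always below one. Under \eqref{eq:prior}, Lemma~\ref{lem:types} has the following consequences as $L\to\infty$.

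For $T>0$, the shortfall converges in distribution to $\ell_0(H)/s$ for a conventional source and to $1/[s(A+T)]$ for an idiosyncratic one. Its supremum over histories is at most
\[
\frac1s\max\Bigl\{\sup_H\ell_0(H),\frac{1}{A+T}\Bigr\}+o(1).
\]
For $T=0$, it converges to $[(1-p)\ell(\pi_0)+p/A]/s$. The two sources' shortfalls are independent and bounded, so expectations of continuous functions of them converge. Any finite set of strict inequalities among these limits therefore holds for all large $L$.

Now let $\pi_0$ be a point mass at zero, so that $\ell_0=0$, and define
\[
a_m=\frac{1}{s(A+T_m)},\qquad a_\none=\frac{1}{sA},\qquad
\Phi(a,a')=-a-a'+k\bigl(a^2+a'^2-2paa'\bigr).
\]
The limiting shortfall of $F$ is $a_nI_F$. That of $U$ is $a_mI_U$ if $T_m>0$, and $pa_\none$ under $\none$. When these are below one, \eqref{eq:outcomes} gives
\begin{align}
J_m&\longrightarrow C_J+\bar b+\frac{3\tau}{2}\,p\,\Phi(a_m,a_n)\qquad(T_m>0),\label{eq:limit_m}\\
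J_\none&\longrightarrow C_J+\bar b+\frac{3\tau}{2}\,p\bigl[\Phi(a_\none,a_n)-k(1-p)a_\none^2\bigr].\label{eq:limit_none}
\end{align}
Replacing the point mass by any distribution on $[-\alpha,\alpha]$ changes each limiting shortfall by at most $\alpha^2/s$. Strict inequalities are thus preserved if we choose a smooth, symmetric and unimodal density for $\pi_0$ with $\alpha$ small, and then take $L$ large.

To prove the proposition, take $p=1/5$, take $A$ larger than four times the value of $T_n$ at $\delta'$, and set $s=1/A$. At both feedback precisions $a_\none=1$, and $a_m=A/(A+T_m)\in(4/5,1)$ whenever $T_m>0$. All limiting shortfalls are below one. The expected share of $F$ is at least $1/2$ by Lemma~\ref{lem:decomposition}. Its limit is at most $1/2+(1-a_n)/10$, which is below $1/2+\eta$ if $A$ is large.

For $k\geq5/6$ and $a,a'\in(4/5,1]$,
\[
\frac{\partial\Phi}{\partial a}=-1+2k\Bigl(a-\frac{a'}{5}\Bigr)>-1+\frac53\cdot\frac35=0,
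\]
and by symmetry $\Phi$ also increases strictly in $a'$. A further record strictly lowers $a_m$ and hence the limit in \eqref{eq:limit_m}. This gives part~1 and the ordering of the positive access levels in part~2. When $\chi=0$, Lemma~\ref{lem:decomposition} gives $J_n>J_0$, because $\sigma_0^2=0$ and $\sigma_n^2\to p(1-p)a_n^2>0$. Raising the feedback precision strictly lowers $a_n$, weakly lowers $a_m$ and leaves $a_\none$ unchanged. It therefore strictly lowers both \eqref{eq:limit_m} and \eqref{eq:limit_none}, which gives part~3. \qed

\subsection{Proof of Corollary~\ref{cor:unimodal}}

Use the preceding construction with $A=1$ and $s=1/[\lambda(1+\zeta)]$, where $0<\lambda<1$ and $p<1/(1+\zeta)$. For $m\geq1$ we have $a_m=\lambda(1+\zeta)/(1+m\zeta)<1$, and also $pa_\none<1$. For $m\geq2$,
\[
\Phi(a_1,a_n)-\Phi(a_m,a_n)=(a_1-a_m)\bigl[k(a_1+a_m-2pa_n)-1\bigr].
\]
As $\lambda\to1$ and $p\to0$, the bracket tends to
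\[
k\Bigl(1+\frac{1+\zeta}{1+m\zeta}\Bigr)-1>k\Bigl(1+\frac1m\Bigr)-1.
\]
The right-hand side is nonnegative if $k=1$, or if $k=5/6$ and $m\leq5$. Fix $\lambda$ and $p$ that make the relevant brackets positive, smooth $\pi_0$ as above, and take $L$ large. Then $J_1>J_m$ for $m\geq2$, and $J_n\geq J_0$ by Lemma~\ref{lem:decomposition}. Both components of the prior are symmetric and unimodal about zero, and so is their mixture. \qed

\subsection{Proof of Proposition~\ref{prop:guarantee}}

Let $B$ be the essential supremum of $b_F$. Lemma~\ref{lem:value} gives $b_n\leq B$ almost surely, and hence $b_P\leq B$ and $b_\none\leq B$. Each of these three values is independent of $b_F$, so interiority implies that each is at least $B-3\tau$ almost surely. Thus
\[
X=\frac{B-b_n}{3\tau},\qquad Y=\frac{B-b_P}{3\tau},\qquad Y_\none=\frac{B-b_\none}{3\tau}
\]
lie in $[0,1]$. Put $u=\E X$, $e=e_P=\E Y-u$ and $D=e_\none=Y_\none-u$. By \eqref{eq:submartingale},
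\[
0\leq e\leq D\leq1-u.
\]
Measuring gains in units of $3\tau/2$, Lemma~\ref{lem:decomposition} gives
\begin{equation}\label{eq:gains}
G_n=f(D)+k\Var X\geq0,\qquad G_P=f(D)-f(e)+k\Var Y.
\end{equation}

The variable $R=Y-\E[X\mid M]$ is nonnegative and has mean $e$. Since $Y$ is a function of $M$ and $Y-\E Y\leq1-u-e\leq1-ke$,
\begin{equation}\label{eq:covariance}
\Cov(X,Y)=\Var Y-\E\bigl[R(Y-\E Y)\bigr]\geq\Var Y-f(e).
\end{equation}

For consumer surplus, combine \eqref{eq:covariance} with $\Var(X-Y)\geq0$ to obtain $\Var Y-\Var X\leq2f(e)$. Then $G_P-G_n\leq(2k-1)f(e)\leq0$, since $k=1/6$.

Now let $k\in\{5/6,1\}$ and put $\beta=(4k-1)/(4k^2)$, which equals $21/25$ and $3/4$ respectively. Expanding $k\Var\bigl(X-Y/(2k)\bigr)\geq0$ and using \eqref{eq:covariance} gives
\begin{equation}\label{eq:variance}
k\Var X\geq\Cov(X,Y)-\frac{\Var Y}{4k}\geq\beta k\Var Y-f(e).
\end{equation}

Suppose first that $D+e\leq1/k$. Then $f(D)-f(e)=(D-e)[1-k(D+e)]\geq0$, and \eqref{eq:gains} and \eqref{eq:variance} yield
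\[
G_n\geq f(D)-f(e)+\beta k\Var Y\geq\beta G_P.
\]
If the expected share under $\none$ is at most $3/4$, then $D\leq1/2$ and this case applies. That proves the last sentence of the proposition.

Suppose next that $D+e>1/k$. Since $Y\in[0,1]$ has mean $u+e$, its variance is at most $(u+e)(1-u-e)$. Hence
\begin{equation}\label{eq:secondcase}
G_P-G_n\leq k\Var Y-f(e)\leq-(1-k)e+ku(1-2e-u).
\end{equation}
If $k=5/6$, then $e>6/5-D\geq1/5+u$. Substitution in \eqref{eq:secondcase} gives
\[
6(G_P-G_n)\leq-\frac15+2u-15u^2=-15\Bigl(u-\frac1{15}\Bigr)^2-\frac2{15}<0.
\]
Together with $G_n\geq0$, this implies $G_n\geq\frac{21}{25}G_P$. If $k=1$, then $D>1/2$ because $D\geq e$, and so $u\leq1-D<1/2$. Now \eqref{eq:secondcase} gives
\[
G_P-G_n\leq u(1-u)\leq D(1-D)=f(D)\leq G_n,
\]
so that $G_n\geq G_P/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For parts~1 and~3, use the point-mass construction in Appendix~\ref{app:reversal} with $n\geq2$, $A=n\zeta/(2k-1)>1$ and $s=1/A$. Then
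\[
a_\none=1,\qquad a_1=\frac{n}{n+2k-1},\qquad a_n=\frac{1}{2k},
\]
and every access level is interior for large $L$. Subtract \eqref{eq:limit_none} from \eqref{eq:limit_m}. For $m\geq1$,
\[
\lim_{p\to0}\lim_{L\to\infty}\frac{2G_m}{3\tau p}=1-a_m+ka_m^2.
\]
At $m=n$ this equals $1-1/(4k)>0$. At $m=1$ it tends to $k$ as $n\to\infty$. Choosing $n$ large, then $p$ small and then $L$ large makes $G_n/G_1$ arbitrarily close to $(4k-1)/(4k^2)$. The limiting expected share under a closed archive is $1/2+p(1-a_n)/2<3/4$. Taking $k=5/6$ proves part~1, and taking $k=1$ proves part~3.

For part~2, let $\pi_0$ put equal weights on $-\alpha$ and $\alpha$. Under this prior, the observation $\sqrt T\xi+N$ has density $\exp(-\alpha^2T/2)\cosh(\alpha\sqrt Tz)$ relative to the standard normal distribution. The posterior variance at $z$ is $\alpha^2\sech^2(\alpha\sqrt Tz)$. Its expectation is therefore
\[
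r(T)=\alpha^2\exp(-\alpha^2T/2)\,\E\sech\bigl(\alpha\sqrt TN\bigr).
\]
Put $r=r(1)=\ell(\pi_0)$, which is positive and tends to zero as $\alpha\to\infty$. Let $H$ summarize $m\geq1$ records of a conventional source. Together with the new report they have precision $1+m\zeta\geq2$, and $\sech$ decreases on the positive half-line, so
\begin{equation}\label{eq:binary_mean}
\E\ell_0(H)=r(1+m\zeta)\leq\exp(-\alpha^2/2)\,r.
\end{equation}
The residual error of a distribution on $\{-\alpha,\alpha\}$ is symmetric in its two weights and, by \eqref{eq:mixture}, concave in them. It is largest at equal weights, so
\begin{equation}\label{eq:binary_sup}
\ell_0(H)\leq r\quad\text{for every }H.
\end{equation}

Fix $p\in(0,1)$ and $0<a<\lambda<1$. For large $\alpha$ set
\[
s=\frac r\lambda,\qquad A=\frac1r-\zeta>1,\qquad
n=1+\left\lceil\frac{\lambda/a-1}{\zeta r}\right\rceil,
\]
and let $L\to\infty$. After $m\geq1$ records, an idiosyncratic source has limiting shortfall $\lambda/[1+(m-1)\zeta r]$. This is at most $\lambda$, equals $\lambda$ at $m=1$, and at $m=n$ tends to $a$ as $\alpha\to\infty$. By \eqref{eq:binary_mean} and \eqref{eq:binary_sup}, a conventional source's limiting shortfall never exceeds $\lambda$ and has mean at most $\exp(-\alpha^2/2)$. Under a closed archive, the rival's limiting shortfall is
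\[
(1-p)\lambda+\frac{p\lambda}{1-\zeta r},
\]
which tends to $\lambda$. Every access level is therefore interior if $\alpha$ is large and $L$ is then large enough.

In these successive limits, the rival's shortfalls at $m=0$, $m=1$ and $m=n$ converge in distribution to $\lambda$, $\lambda I$ and $aI$. Apply \eqref{eq:gains} with $k=1$ and let $\lambda\to1$. Then $D\to1-pa$ and $e\to p(1-a)$. In units of $3\tau/2$,
\begin{align*}
G_n^Q&\longrightarrow pa(1-pa)+p(1-p)a^2=pa(1+a-2pa),\\
G_1^Q&\longrightarrow pa(1-pa)-p(1-a)\bigl[1-p(1-a)\bigr]+p(1-p)=2pa(1-p).
\end{align*}
Both limits are positive, and their ratio $(1+a-2pa)/[2(1-p)]$ tends to $1/2$ as $a,p\to0$. Choose $a$ and $p$, then $\lambda$, then $\alpha$, and finally $L$. \qed

\subsection{Proof of Proposition~\ref{prop:corners}}

We first check the equilibrium when $\Delta\geq3\tau$; the other case is symmetric. Against the markup $\Delta-\tau$, the rival has zero demand at every price of at least $c$. When the rival charges $c$, source $F$ serves everyone at that markup and gains nothing from a lower one. A higher markup $z$ earns at most $\max\{0,z(\tau+\Delta-z)/(2\tau)\}$. This is nonincreasing for $z\geq\Delta-\tau$, because $\Delta-\tau\geq(\tau+\Delta)/2$. The most distant consumer receives $\bar v+b_P-c>0$, so the market is covered. Forecasting benefit is $b_F$ and total surplus is $\bar v-c+b_F-\tau/2$.

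For $k\in\{5/6,1\}$, let $\psi$ be the odd function with
\[
\psi(d)=kd\quad(0\leq d\leq1),\qquad \psi(d)=1-\frac{1-k}{d}\quad(d\geq1),
\]
and put $\Psi(d)=d\psi(d)$. Combining the corner outcomes with \eqref{eq:outcomes} gives, for all $\Delta$ and $J\in\{Q,W\}$,
\begin{equation}\label{eq:global}
J=C_J+\frac{b_F+b_P}{2}+\frac{3\tau}{2}\,\Psi\Bigl(\frac{\Delta}{3\tau}\Bigr).
\end{equation}
The function $\psi$ is nondecreasing, $k$-Lipschitz, bounded by one in absolute value, and concave on $[0,\infty)$. It satisfies
\begin{equation}\label{eq:psi}
|\psi(z)-\psi(z')|\leq2\psi(|z-z'|).
\end{equation}
This follows from subadditivity when $z$ and $z'$ have the same sign, and from monotonicity otherwise.

Let $V$, $V'$ and $V_P$ be $b_F-b_\none$, $b_n-b_\none$ and $b_P-b_\none$, each divided by $3\tau$, and put $d=V-V'$. In units of $3\tau/2$, \eqref{eq:global} gives $G_n=\E V'+\E\Psi(d)-\E\Psi(V)$. Since $V$ and $V'$ are independent and identically distributed,
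\[
\tfrac12\E\bigl[d\,(\psi(V)-\psi(V'))\bigr]=\E\Psi(V)-\E V\,\E\psi(V).
\]
It follows that
\[
G_n=\E V\bigl[1-\E\psi(V)\bigr]+\E\Bigl[\Psi(d)-\tfrac12d\,(\psi(V)-\psi(V'))\Bigr].
\]
The first term is nonnegative by \eqref{eq:submartingale}. The second integrand is nonnegative by \eqref{eq:psi}. When $|d|\leq1$, the Lipschitz bound shows that it is at least $kd^2/2$. Therefore
\begin{equation}\label{eq:corner_lower}
G_n\geq\frac k2\,\E\bigl[d^2\mathbf 1_{\{|d|\leq1\}}\bigr]\geq0.
\end{equation}

For total surplus, let $\widehat\Psi(z)$ equal $5z^2/6$ when $|z|\leq1/5$ and $|z|-1/6$ otherwise. This function is convex and $1$-Lipschitz. It coincides with $\Psi$ except when $1/5<|z|<1$, where
\[
0\leq\widehat\Psi(z)-\Psi(z)=\frac{(1-|z|)(5|z|-1)}{6}=\frac23z^2-\frac{(3|z|-1)^2}{6}\leq\frac23z^2.
\]
For each value of $V$, the map $z\mapsto z+\widehat\Psi(V-z)$ is convex and nondecreasing. The variable $V$ is independent of the rival's file and message, and $V_P\leq\E[V'\mid M]$. Jensen's inequality thus gives
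\[
\E\bigl[V_P+\Psi(V-V_P)\bigr]\leq\E\bigl[V_P+\widehat\Psi(V-V_P)\bigr]\leq\E\bigl[V'+\widehat\Psi(d)\bigr].
\]
Using \eqref{eq:corner_lower} with $k=5/6$,
\[
G_P^W-G_n^W\leq\E\bigl[\widehat\Psi(d)-\Psi(d)\bigr]\leq\frac23\,\E\bigl[d^2\mathbf 1_{\{|d|\leq1\}}\bigr]\leq\frac85\,G_n^W.
\]
Hence $G_n^W\geq\frac5{13}G_P^W$.

For the last assertion, take \eqref{eq:prior} with $\pi_0$ a point mass at zero, $A=1$, $p=1/2$ and $s=1/[2(1+\zeta)]$. Let $L\to\infty$; expected outcomes converge because \eqref{eq:global} is continuous. Under a closed archive the rival's limiting shortfall is $1+\zeta\geq2$. After one record it is $2I_U$. After $n$ records source $i$ has limiting shortfall $aI_i$, where $a=2(1+\zeta)/(1+n\zeta)$. Take $n$ large enough that $a<1$.

In units of $3\tau/2$, we have $Q-b_F=\Psi(z)-z$ with $z=\Delta/(3\tau)$. This is zero at $z=0$ and for $z\geq1$, and so always vanishes under a closed archive. With one record it is nonzero only if $F$ is idiosyncratic and $U$ conventional. That event has probability $1/4$ and gives $z=-a$. With complete access, $z$ equals $a$ and $-a$ with probability $1/4$ each, and zero otherwise. Therefore
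\[
G_1^Q\longrightarrow\frac{a+a^2}{4},\qquad G_n^Q\longrightarrow\frac{a^2}{2}.
\]
The ratio $G_n^Q/G_1^Q$ tends to $2a/(1+a)$, which is below $\eta$ when $n$ is large. \qed

\end{document}
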